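\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quasi-polynomial Monte Carlo Estimators for Densities of Planar Max-stable Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Monte Carlo estimator for the joint density of a Brown--Resnick field at $d$ locations of the unit square. If the locations lie on a grid of mesh $1/R$, the estimator has mean integrated absolute error at most $\varepsilon$ and costs $\exp((\log(R/\varepsilon))^{O(1)})$ operations. Thus, on grids of polynomial size, the full likelihood of data drawn from the model can be evaluated with small relative error in time quasi-polynomial in $d$. The hitting scenario can be sampled at the same cost. The result covers every power variogram with exponent in $(0,2)$. The proof combines a separator theorem for the level sets of rough planar Gaussian fields with a bound on Gaussian conditional mutual information.
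\end{abstract}

\section{Introduction}

Max-stable random fields describe the pointwise maximum of many independent spatial events. The yearly maximum of rainfall over a region, for example, is modeled as the upper envelope of a Poisson collection of random surfaces, usually called storms. Fitting such a model by likelihood requires the joint density at the observed locations. Prediction requires sampling, given the data, which locations were hit by the same storm. The question studied here is how the cost of these two tasks grows with the number of locations.

Let $X(\cdot)$ be a centered Gaussian field on $\mathbb{R}^2$ with stationary increments and $X(0)=0$. Take independent copies $X_n(\cdot)$ and the arrival times $A_n$ of an independent unit rate Poisson process. The Brown--Resnick field \cite{KSH} is
\[
M(t)=\sup_{n\ge1}\{-\log A_n+X_n(t)+\mu(t)\}.
\]
The deterministic function $\mu$ only translates the density, so we set $\mu=0$. Write $M=(M(t_1),\dots,M(t_d))$, and let $f$ be its density. The \emph{hitting scenario} $\Pi$ is the partition of the locations according to the storm that attains the supremum. The joint density of $(M,\Pi)$ is \cite{ST,DER}
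\begin{equation}\label{eq:p}
p(x,\pi)=\exp\Big(-\sum_{i=1}^d w_{\{i\}}(x)\Big)\prod_{J\in\pi}w_J(x),
\qquad\text{so that}\qquad f(x)=\sum_\pi p(x,\pi).
\end{equation}
Each $w_J$ is an explicit factor times a Gaussian orthant probability (see Section \ref{sec:app}). The difficulty is the sum, which runs over all partitions of $d$ points.

Direct evaluation is feasible only in small dimension \cite{CHG}. The Gibbs sampler on partitions of \cite{DER} underlies the full likelihood methods of \cite{TACDH,HDRG}, which reach about twenty locations according to \cite{HSZ}. For larger problems the likelihood is replaced by a surrogate; see \cite{HSZ,WC}.

Our starting point is the work of Blanchet and Liu \cite{BL}. They avoid the sum by combining exact simulation \cite{LBDM}, integration by parts and multilevel Monte Carlo, and they state a cost of order $\varepsilon^{-2}\log\log\log(1/\varepsilon)$ for absolute error $\varepsilon$. Their analysis keeps $d$ fixed. It therefore leaves open the growth in $d$ which motivated it, as well as the relative error that likelihood inference needs. Our contributions are the following.

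\begin{enumerate}
\item For locations on a grid of mesh $1/R$ in the unit square, we construct an estimator $V(x)\ge0$ with
\[
E\left|\frac{V(M)}{f(M)}-1\right|=\int_{\mathbb{R}^d}E|V(x)-f(x)|\,dx\le\varepsilon
\]
at cost $\exp((\log(R/\varepsilon))^C)$; see Theorem \ref{thm:main}. The same run samples the hitting scenario. For $R=d^{O(1)}$ the cost is quasi-polynomial in $d/\varepsilon$. We know of no earlier bound of this kind for a planar Brown--Resnick field with power variogram of exponent in $(0,2)$.

\item The proof rests on two results about Gaussian fields.
\begin{enumerate}
\item The cells in which the different storms dominate \cite{DK} have fractal boundaries. We show that every square can nevertheless be surrounded by polylogarithmically many dyadic squares, each of which lies in a single cell (Sections \ref{sec:hills} and \ref{sec:cut}).
\item The mutual information between a square and the exterior of its threefold enlargement is $O(\log R)$, whatever set of sites one conditions on (Section \ref{sec:info}). No Markov property is needed.
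\end{enumerate}

\item As a consequence, the whole likelihood surface over a polynomial number of parameter values and replicates can be approximated in quasi-polynomial time (Section \ref{sec:ex}).
\end{enumerate}

The guarantee is an average over data from the model, in a fixed window. The exponent $C$ is large and we do not propose the estimator for practical use.

Section \ref{sec:strategy} builds the estimator step by step, and Section \ref{sec:main} states and proves its properties. Section \ref{sec:ex} gives examples. Implementation details are in the appendix, Section \ref{sec:app}.

\section{Strategy and Background}\label{sec:strategy}

We split the locations into two groups, solve each group recursively, and merge the answers by importance sampling. This is divide-and-conquer sequential Monte Carlo \cite{LJN}. It is efficient if the hitting scenarios of the two groups are nearly independent given the data. To achieve this we let the split depend on the unknown hitting scenario.

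The first step compares the model with a maximum of finitely many Gaussian fields. The second shows that such fields have few large excursions. The third uses this to find splits of low complexity, and the fourth proves near independence across them.

We assume that $\Var(X(t)-X(s))=\int|e^{i\omega\cdot(t-s)}-1|^2\phi(\omega)\,d\omega$ for an even function $\phi$, and that there are constants $H$ and $C_0$ such that the following hold.
\begin{enumerate}
\item[B1)] $1/C_0\le H\le1-1/C_0$.
\item[B2)] $C_0^{-1}|\omega|^{2+2H}\le1/\phi(\omega)\le C_0(1+|\omega|)^{2+2H}$.
\item[B3)] $1/\phi$ is continuously differentiable and $|\nabla(1/\phi)(\omega)|\le C_0(1+|\omega|)^{1+2H}$.
\end{enumerate}
The letters $C,c$ denote positive constants that depend only on $C_0$ and may change from line to line. Let $R\ge2$ be a power of two, let $\varepsilon\in(0,1/2)$, and put
\[
\lambda_0=\lceil C_1\log(R/\varepsilon)\rceil,\qquad K=\lambda_0^2,\qquad\lambda=\lambda_0^4 .
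\]
The constant $C_1=C_1(C_0)$ is large, and we use without comment inequalities that hold once it is large enough. In particular, $\lambda^C$ always stands for a polylogarithmic quantity.

We identify a \emph{site} $z\in\mathbb{Z}^2$ with the point $z/R$. The locations $t_1,\dots,t_d$ are distinct sites of $\GG=\{1,\dots,R\}^2$, called the \emph{observed} sites. Distances between sites are in the maximum norm of $\mathbb{Z}^2$. Paths and connected sets refer to the planar triangular lattice in which $z$ is adjacent to $z\pm(1,0)$, $z\pm(0,1)$ and $z\pm(1,1)$. A \emph{dyadic square} of side $s\in\{1,2,4,\dots\}$ is a translate of $\{1,\dots,s\}^2$ by an element of $s\mathbb{Z}^2$. For odd $m$, $mQ$ is the square concentric with $Q$ whose side is $m$ times as large.

For $U\subset\GG$, let $M_U$ and $\Pi_U$ be the restrictions of $M$ and $\Pi$ to the observed sites in $U$. Let $p_U(\pi)$ and $f_U$ be the corresponding densities (\ref{eq:p}), with the argument $x$ suppressed, and put $q_U(\pi)=p_U(\pi)/f_U$. A partition of a larger set is restricted to $U$ when needed. If $U$ contains no observed site, these three quantities equal one.

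\subsection{Step 1: Comparison with Finite Gaussian Maxima}

Let $Y(z)=R^H(X(z/R)+\xi_0)$, where $\xi_0$ is an independent standard normal variable. Let $\QQ_k$ be the law of $k$ independent copies $Y_1,\dots,Y_k$ of $Y$ on $3\GG$.

Call a storm $-\log A_n+X_n$ \emph{relevant} if it exceeds $-\log\lambda_0$ somewhere on $3\GG$. Let $\mathcal{E}_k$ be the event that $M(\cdot)>-\log\lambda_0$ on $3\GG$, that exactly $k$ storms are relevant, and that each of these has $|\log A_n|\le\lambda_0$. On $\mathcal{E}_k$ we also write $Y_1,\dots,Y_k$ for the relevant storms, in random order and multiplied by $R^H$. They determine $M$ and $\Pi$. In both settings the \emph{color} of a site is the index of the largest $Y_j$ there.

\begin{lemma}\label{lem:finite}
The event $\mathcal{E}=\bigcup_{k\le K}\mathcal{E}_k$ has probability at least $1-CR^2e^{-\lambda_0}$. For $k\le K$,
\begin{equation}\label{eq:dom}
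P(\mathcal{E}_k,\ (Y_1,\dots,Y_k)\in\cdot\,)\le e^\lambda\,\QQ_k(\cdot).
\end{equation}
\end{lemma}

\begin{proof}
The levels $a=-\log A_n$ have intensity $e^{-a}da$. Hence $P(M(t)\le-\log\lambda_0)=\exp(-\lambda_0Ee^{X(t)})\le e^{-\lambda_0}$ at each of the $9R^2$ sites. By B2, $\Var(X(t)-X(s))\le C|t-s|^{2H}$. The inequalities of Dudley and Borell then give $P(\bar X>v)\le Ce^{-cv^2}$ for $v>0$, where $\bar X$ is the maximum of $X$ over $3\GG$.

The number of relevant storms is Poisson with mean $\lambda_0Ee^{\bar X}\le C\lambda_0$, so it exceeds $K$ with probability at most $e^{-\lambda_0}$. The expected number of them with $|a|>\lambda_0$ is at most
\[
e^{-\lambda_0}+\int_{\lambda_0}^\infty e^vP(\bar X>v-\log\lambda_0)\,dv\le2e^{-\lambda_0}.
\]
For $|a|\le\lambda_0$ we have $e^{-a}\le e^{\lambda_0^2}\varphi(a)$, where $\varphi$ is the standard normal density. The multivariate Mecke formula now gives (\ref{eq:dom}), since $K\lambda_0^2=\lambda$.
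\end{proof}

We need three properties of $Y$. For each dyadic square $Q$, let $\psi_Q$ be a bump with values in $[0,1]$ that equals one on $9Q$ and vanishes outside $11Q$. All the $\psi_Q$ are obtained from one smooth function by translation and scaling.
\begin{enumerate}
\item[Y1)] With probability at least $1-e^{-5\lambda}$, $|Y(z)-Y(z')|\le\lambda|z-z'|^H$ for all $z,z'\in3\GG$.
\item[Y2)] For $1\le r\le R$, the variance of $Y(z)$ given the values at distance at least $r$ from $z$ is at least $cr^{2H}$.
\item[Y3)] For powers of two $s,t\le R$, the field $Y$ on $3\GG$ has the law of
\begin{equation}\label{eq:bumps}
Y'+c_0s^H\sum_{Q\text{ of side }s}\xi_Q\psi_Q+c_0t^H\sum_{B\text{ of side }t}\zeta_B\psi_B .
\end{equation}
Here $c_0>0$ is a constant, the $\xi_Q$ and $\zeta_B$ are independent standard normals, and $Y'$ is an independent centered Gaussian field that also satisfies Y1.
\end{enumerate}
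Property Y1 is a union bound. For the others, note that the increments of $Y$, as a field on $\mathbb{R}^2$, have spectral density $\phi_R(\omega)=R^{2+2H}\phi(R\omega)$. A smooth compactly supported function $g$ therefore has Cameron--Martin norm
\[
\|g\|^2\le R^{-2H}g(0)^2+C\int|\hat g(\omega)|^2(R^{-1}+|\omega|)^{2+2H}d\omega .
\]
Moreover $\Var(\sum_zc_zY(z))\ge(\sum_zc_zg(z))^2/\|g\|^2$ for all finite linear combinations. A single bump of radius $r$ gives Y2. By scaling, $\|\sum a_Q\psi_Q\|^2\le Cs^{-2H}\sum a_Q^2$ for squares of side $s$. So for small $c_0$ the covariance of $Y$ dominates that of the two sums in (\ref{eq:bumps}) together. This gives Y3, because the increments of $Y'$ have smaller variance than those of $Y$.

\subsection{Step 2: Counting Large Hills}\label{sec:hills}

A \emph{hill} of a function $F$ on a square $G$ is a connected component of $\{z\in G:F(z)>u\}$ for some real $u$. Two hills are nested or disjoint. We show that adding random bumps at one scale to any H\"older function leaves few large hills, even when all levels are counted together. The reason is that a tiny increase of one bump would merge most of them. This is in the spirit of the uniqueness arguments of percolation theory \cite{AKN,BK}.

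From now on $L$ is the power of two in $[10^4\lambda,\,2\cdot10^4\lambda)$.

\begin{lemma}\label{lem:hills}
Let $s$ be a power of two, and let $G\subset3\GG$ be a square of side at most $9L^2s$. Let $g$ be deterministic with $|g(z)-g(z')|\le\lambda^2(|z-z'|/s)^H$ on $G$. Suppose that
\[
F=g+\sum_{Q\text{ of side }s}\xi_Q\psi_Q
\]
is almost surely injective on $G$, where the $\xi_Q$ are independent standard normals. Fix $r\ge Ls$, and call a set large if its diameter is at least $r$. Then the expected number of large hills that contain no other large hill is at most $\lambda^C$.
\end{lemma}

\begin{proof}
Call $z$ a \emph{pass} if it is adjacent to two different large components of $\{F>F(z)\}$. Insert the sites in decreasing order of $F$. The number of large components goes up by one whenever a minimal large hill appears. It goes down only at passes, by at most five, and it ends at zero or one. So it suffices to bound by $\lambda^C$ the expected number of passes in a given dyadic square $Q_0$ of side $s$.

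Let $\mathcal{O}$ be the event that $|\xi_Q|\le\lambda$ for all bumps that meet $G$. Since $|G|\le e^\lambda$, we have $|G|P(\mathcal{O}^c)\le1$. Fix a level $u$, and let $T$ be the set of sites of $G$ at distance at least $Ls/3$ from $Q_0$. Among the components of $\{F>u\}$ that meet $T$, let $m_Q$ count those that meet $Q$, and let $m_Q^+$ count those that meet $13Q$. Clearly $m_Q^+\le\sum_{Q'\subset13Q}m_{Q'}$.

Suppose that $13Q\cap T=\emptyset$. The set of sites of $T$ joined to $13Q$ within $\{F>u\}$ does not depend on $\xi_Q$, because a path can be stopped when it first enters $13Q$. Now $m_Q^+$ counts the components that meet this fixed set. Hence $m_Q^+$ is nonincreasing in $\xi_Q$.

Put $\delta=\lambda^{-2}$. On $\mathcal{O}$ we can cut $Q\cap G$ into at most $\lambda^C$ rectangles, on each of which $F$ oscillates by less than $\delta$. After $\xi_Q$ is raised by $\delta$, each rectangle that met $\{F>u\}$ is contained in $\{F>u\}$. So $m_Q^+$ drops by at least $m_Q-\lambda^C$. The Gaussian shift formula gives
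\[
Em_Q\le\lambda^C+1+E\big[m_Q^+(1-e^{\delta\xi_Q-\delta^2/2})\big]
\le\lambda^C+2+\frac2\lambda Em_Q^+
\le\lambda^C+2+\frac1e\max_{Q'\subset13Q}Em_{Q'} .
\]
Starting from any $Q\subset13Q_0$, this can be iterated $\lambda$ times, since $6(\lambda+2)s<Ls/3$. Using $m_Q\le e^\lambda$ at the end, we obtain $Em_{Q_0}^+\le\lambda^C$ for every $u$.

Now fix all the coefficients except $\xi=\xi_{Q_0}$, and write $F=F_0+\xi$ on $Q_0\cap G$. The numbers $v_z=u-F_0(z)$ are distinct. If $z$ is a pass when $\xi=v_z$, then the nonincreasing step function $\xi\mapsto m_{Q_0}^+$ jumps at $v_z$. Since $E[\xi\one\{\xi>v\}]=\varphi(v)$, it follows that
\[
E\sum_{z\in Q_0\cap G}\varphi(v_z)\one\{z\text{ is a pass when }\xi=v_z\}
\le-E[\xi\, m_{Q_0}^+]\le\lambda Em_{Q_0}^++1\le\lambda^C .
\]
The integral of the left side over $u$ in an interval is the expected number of passes in $Q_0$ whose height lies in that interval. On $\mathcal{O}$, the values of $F$ on $Q_0\cap G$ lie in a deterministic interval of length $C\lambda^2$. The event $\mathcal{O}^c$ contributes at most one to the expectation.
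\end{proof}

\subsection{Step 3: Cutting the Grid along the Storm Cells}\label{sec:cut}

Given a coloring of the sites, a dyadic square $Q$ is \emph{pure} if it is a single site or if $3Q$ has only one color. A family $\mathcal{F}$ of dyadic squares \emph{blocks} $Q$ if $3Q'\subset3Q$ for all $Q'\in\mathcal{F}$, and every path from $Q$ to the complement of $3Q$ meets a member of $\mathcal{F}$. For instance, $Q$ is blocked by itself, and also by its single sites. If every member of a family that blocks $Q$ is replaced by a family that blocks that member, the result still blocks $Q$.

We begin with two colors.

\begin{lemma}\label{lem:two}
Let $D$ have the law of $Y$, and color each site by the sign of $D$. With probability at least $1-e^{-3\lambda}$, every dyadic square $Q$ with $3Q\subset3\GG$ is blocked by at most $\lambda^C$ pure squares.
\end{lemma}

\begin{proof}
By Y2, $D$ is almost surely injective and nonzero on $3\GG$. A \emph{cluster} of a square is a maximal connected subset of that square on which $D$ has constant sign.

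\emph{(a) Most squares are good.} Let $B$ be a dyadic square of side $t$ with $11B\subset3\GG$. Consider the hills of $D$ on $9B$ that are minimal among those of diameter at least $t$, and likewise for $-D$. The lexicographically first site of each such hill is an \emph{anchor} of $B$. Every cluster of $9B$ of diameter at least $t$ contains an anchor of $B$.

For $t\ge L^2$, let $\mathcal{P}(B)$ consist of the anchors of $B$ and of all dyadic $B'$ of side $t/L$ with $9B'\subset9B$. Call $B$ \emph{good} if
\begin{itemize}
\item $|\mathcal{P}(B)|\le n_1$, and
\item any two sites of $\mathcal{P}(B)$ in the same cluster of $9B$ are joined by a path in $9B$ on which $|D|\ge\kappa t^H$.
\end{itemize}
Otherwise call $B$ \emph{bad}. The parameters $n_1$ and $\kappa$ are chosen below.

Represent $D$ by (\ref{eq:bumps}) with $s=t/L^2$, and condition on a remainder $Y'$ that satisfies the bound in Y1. Except with probability $Ce^{-\lambda^2/2}$, the coefficients $\zeta$ that affect $9B$ are bounded by $\lambda$. Given such coefficients, Lemma \ref{lem:hills} applies to $\pm D/(c_0s^H)$ on $9B$ and on each $9B'$. Hence $|\mathcal{P}(B)|>n_1$ has probability at most $Ce^{-\lambda^2/2}+\lambda^C/n_1$.

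For $z,z'\in\mathcal{P}(B)$, let $\beta_\pm(z,z')$ be the maximum, over paths from $z$ to $z'$ in $9B$, of the minimum of $\pm D$ along the path. The second condition holds if all these numbers have modulus at least $\kappa t^H$. As in \cite[Section 2.2]{BL}, we use the fact that maxima commute with a common shift. Changing $\zeta_B$ adds a constant to $D$ on $9B$. This leaves $\mathcal{P}(B)$ unchanged and moves each $\beta_\pm$ at speed $c_0t^H$. Therefore
\[
P(B\text{ is bad}\mid Y')\le Ce^{-\lambda^2/2}+\lambda^C/n_1+C\kappa n_1^2\le L^{-3},
\]
when $n_1$ and then $1/\kappa$ are chosen as large enough fixed powers of $\lambda$.

Given $Y'$, these events are independent for squares whose positions agree modulo $20t$. Let $Q$ have side $Lt$. If $3Q$ contains more than $400\lambda$ bad squares of side $t$, then $\lambda$ of them agree modulo $20t$. This has probability at most $(9L^2L^{-3})^\lambda\le e^{-5\lambda}$. Take a union bound over $t$ and $Q$. With probability at least $1-e^{-3\lambda}$, the field $D$ satisfies the bound in Y1 and
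\begin{equation}\label{eq:fewbad}
\text{for each dyadic $Q$ of side $Lt$, $3Q$ contains at most $400\lambda$ bad squares of side $t$.}
\end{equation}
Here $t\ge L^2$ and $3Q\subset3\GG$. The rest of the proof is deterministic.

If $|D(z)|\ge\kappa t^H$, then by Y1 the site $z$ lies in a pure square whose side is between $t/\lambda^C$ and $t$. So the paths in the definition of a good square $B$ are covered by $\lambda^C$ pure dyadic squares that lie in $9B$ and have side at most $t$. We call a path with such a cover \emph{cheap} in $9B$.

\emph{(b) Reaching a long connected set.} Let $B$ be good, of side $t$, and let $\Gamma\subset5B$ be connected with diameter at least $2t$. We construct a site $z(\Gamma)\in\Gamma$, without using $B$ except through $t$, that has the following property.
\begin{quote}
If $|z'-z(\Gamma)|\le1$ and the cluster of $z'$ in $9B$ has diameter at least $t$, then $z'$ is joined to every anchor of $B$ in that cluster by a cheap path in $9B$.
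\end{quote}
Put $t_j=t/L^j$, and let $j_*$ be the first index with $t_{j_*}<L^2$. Take $B_0=B$ and any $z_0\in\Gamma$. Given $z_j\in\Gamma$ with $j<j_*$, follow a path in $\Gamma$ from $z_j$ until it reaches distance $t_j$ from $z_j$. This path meets at least $L$ dyadic squares of side $t_{j+1}$. Choose one of them as $B_{j+1}$, and let $z_{j+1}$ be a site of the path in it. If $j+1<j_*$, we choose $B_{j+1}$ good, which is possible by (\ref{eq:fewbad}). Set $z(\Gamma)=z_{j_*}$.

We have $|z'-z_j|\le2t_j$. Hence $9B_j$ contains the ball of radius $t_j$ about $z'$, and for $j<j_*$ this ball contains $9B_{j+1}$. The clusters $\mathcal{C}_j$ of $z'$ in $9B_j$ therefore decrease with $j$, and $\mathcal{C}_j$ has diameter at least $t_j$. Pick an anchor $a_j$ of $B_j$ in $\mathcal{C}_j$, with $a_0$ the prescribed one. For $j<j_*$, the sites $a_j$ and $a_{j+1}$ belong to $\mathcal{P}(B_j)$ and to $\mathcal{C}_j$, so a cheap path joins them. Finally, join $a_{j_*}$ to $z'$ inside $9B_{j_*}$, which has at most $81L^4$ sites. Since $j_*\le\log_2R$, the concatenation is cheap.

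\emph{(c) Passing between neighboring good squares.} By the Hex theorem, $3B$ contains a connected set $\Gamma_B$ of constant sign that joins two opposite sides. Its diameter is $3t-1$. Let $B$ and $\tilde B$ be good squares of side $t$ that share a side, so that $\Gamma_B,\Gamma_{\tilde B}\subset5B$. We claim that $z(\Gamma_B)$ and $z(\Gamma_{\tilde B})$ are joined by a cheap path in $9B$.

We use the following fact, which holds because triangles generate the cycle space \cite{Tim}. If a square of the triangular lattice is partitioned into two connected sets, then the sites of either set that are adjacent to the other form a connected set.

Start with the cluster $\mathcal{C}$ of $5B$ that contains $\Gamma_B$. If it does not contain $\Gamma_{\tilde B}$, let $\Omega'$ be the component of $5B\setminus\mathcal{C}$ that does, and put $\Omega=5B\setminus\Omega'$. Then $\Omega$ is connected and contains $\Gamma_B$. Let $\Gamma\subset\Omega$ and $\Gamma'\subset\Omega'$ be the two connected boundary sets. We have $\Gamma\subset\mathcal{C}$, and $\Gamma'$ has the opposite sign.

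Both sets have diameter at least $2t$. Otherwise one of them would lie in a rectangle of diameter less than $2t$. The complement of that rectangle in $5B$ is connected and meets both $\Gamma_B$ and $\Gamma_{\tilde B}$. But every path in $5B$ from $\Omega$ to $\Omega'$ meets both $\Gamma$ and $\Gamma'$, a contradiction.

Now replace $\mathcal{C}$ by the cluster of $5B$ that contains $\Gamma'$, and repeat. The set $\Omega'$ strictly decreases, so we arrive at the cluster of $\Gamma_{\tilde B}$.

Each cluster met in this way lies in a cluster of $9B$ of diameter at least $t$. There are at most $n_1$ of the latter, and we fix one anchor of $B$ in each. At every transition, apply (b) to $z(\Gamma)$ and to a neighbor of it in $\Gamma'$. This joins the anchors of the two clusters by a cheap path. After loops are erased, fewer than $n_1$ transitions remain. Two more applications of (b) attach $z(\Gamma_B)$ and $z(\Gamma_{\tilde B})$, which proves the claim.

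\emph{(d) Blocking.} Let $Q$ have side $\ell$. If $\ell<L^3$, use its single sites. Otherwise put $t=\ell/L$. Consider the band at heights between $\ell/4$ and $\ell/2$ above $Q$, extending $3\ell/4$ beyond $Q$ on the left and on the right. It consists of $L/4>400\lambda$ rows of squares of side $t$. By (\ref{eq:fewbad}), one row consists of good squares. By (c), there is a path that runs along this row, stays within distance $4t$ of it, and is covered by $\lambda^C$ pure squares. Their threefold enlargements lie in $3Q$. Do the same on the other three sides.

A path from $Q$, stopped when it reaches distance $5\ell/8$ from $Q$, crosses one of the four side rectangles of this enlargement of $Q$ in the short direction. One of our four paths crosses the same rectangle in the long direction. By planarity they meet.
\end{proof}

\begin{lemma}\label{lem:many}
Let $k\le K$. With $\QQ_k$-probability at least $1-e^{-2\lambda}$, every dyadic square $Q\subset\GG$ is blocked by at most $\lambda^C$ squares that are pure for the coloring by $Y_1,\dots,Y_k$.
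\end{lemma}

\begin{proof}
We may assume the bound in Y1 for every $Y_i$, and the conclusion of Lemma \ref{lem:two} for every $(Y_i-Y_j)/\sqrt2$ with $i\ne j$. Put $j_0=1+\lceil2/H\rceil$, and call a square $B$ \emph{crowded} if $3B$ has at least $j_0$ colors.

We first block $Q$ by squares that are single sites or are not crowded. Let $Q$ have side $\ell$, and let $L_1\ge100\lambda$ be a power of two. If $\ell<L_1$, use single sites. Otherwise take $\lambda$ concentric rings around $Q$, made of dyadic squares of side $t=\ell/L_1$, within distance $\ell/2$ of $Q$ and at distance at least $\ell/(4\lambda)$ from each other. Each ring blocks $Q$ and has at most $8L_1$ squares.

If $B$ is crowded, then by Y1 some $j_0$ fields are within $C\lambda t^H$ of each other at the lower left corner of $B$. Choose one square and $j_0$ fields for each ring, and reveal the values at the chosen corners one corner at a time. By Y2 and the independence of the fields, each near tie has conditional probability at most $(C\lambda^2L_1^{-H})^{j_0-1}$. So the probability that Y1 holds and every ring has a crowded square is at most
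\[
\Big(8L_1K^{j_0}(C\lambda^2L_1^{-H})^{j_0-1}\Big)^\lambda .
\]
Since $H(j_0-1)\ge2$, this is at most $e^{-5\lambda}$ for a suitable $L_1\le\lambda^C$. We take a union bound over $Q$.

Now let $B$ be a square that is not pure, and let the colors $i\ne j$ occur in $3B$. Block $B$ using Lemma \ref{lem:two} for $(Y_i-Y_j)/\sqrt2$. Each resulting square $B'$ is a single site, or else one of the colors $i,j$ is absent from $3B'\subset3B$. Starting from squares that are not crowded, fewer than $j_0$ rounds make all squares pure. Each round multiplies their number by at most $\lambda^C$, and $j_0$ is bounded by B1.
\end{proof}

We now express this geometry in terms that an algorithm can test. Let $n$ be an integer, and let $\mathcal{U}$ be the family of subsets of $\GG$ that are unions of at most $n$ dyadic squares. Then $|\mathcal{U}|\le(2R^2)^n$.

A partition $\pi$ of the observed sites of $U$ is \emph{shielded in $U$} if it has at most $K$ blocks and $U$ is a disjoint union of at most $n$ dyadic squares $Q$, each of which satisfies one of the following:
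\[
3Q\cap\GG\subset U,\qquad\text{or}\qquad\text{all observed sites of $Q$ lie in one block of $\pi$.}
\]
Let $\mathcal{A}_0(U)$ consist of the trivial partition if $|U|\le1$, and be empty otherwise. For $j\ge1$, let $\pi\in\mathcal{A}_j(U)$ if $\pi$ is shielded in $U$ and $U$ is a disjoint union $U_1\cup U_2$ such that the restriction of $\pi$ to $U_i$ belongs to $\mathcal{A}_{j-1}(U_i)$ for $i=1,2$. Empty parts are allowed, so $\mathcal{A}_{j-1}(U)\subset\mathcal{A}_j(U)$. The first such $U_1$, in a fixed ordering of $\mathcal{U}$, is the \emph{canonical cut} of $(j,U,\pi)$.

\begin{proposition}\label{prop:tree}
Let $h=36\log_2R$. For a suitable $n\le\lambda^C$, we have $P(\mathcal{E},\ \Pi\notin\mathcal{A}_h(\GG))\le Ke^{-\lambda}$.
\end{proposition}

\begin{proof}
By (\ref{eq:dom}), it suffices to deduce $\Pi\in\mathcal{A}_h(\GG)$ from the conclusion of Lemma \ref{lem:many}. For a dyadic $Q\subset\GG$, let $\widehat Q$ consist of its blocking squares and of all sites that can be reached from $Q$ without meeting them. For a single site take $\widehat Q=Q$. Then $Q\subset\widehat Q\subset3Q$, and every edge that leaves $\widehat Q$ leaves one of the blocking squares.

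Suppose that $U\subset3Q\cap\GG$, where $Q$ has side $t\ge2$. Cover $U$ by at most $36$ dyadic squares $Q_1,Q_2,\ldots\subset\GG$ of side $t/2$. Split $U$ into $U\cap\widehat Q_1$ and the rest, split the rest in the same way using $\widehat Q_2$, and so on. Each resulting piece lies in some $\widehat Q_i\subset3Q_i$, so the procedure can be repeated. Starting from $U=Q=\GG$, we obtain a binary tree of depth at most $h$ whose leaves have at most one site.

It remains to show that $\Pi$ is shielded in every node $U$. The node is a Boolean combination of at most $h$ sets $\widehat Q$. So there is a family $\mathcal{F}$ of at most $h\lambda^C$ pure squares such that every edge between $U$ and $\GG\setminus U$ has exactly one end in some member of $\mathcal{F}$.

Starting from $\GG$, divide a dyadic square $B$ into four whenever a smaller member of $\mathcal{F}$ meets $3B$. At most $9|\mathcal{F}|$ squares are divided at each scale, so there are at most $\lambda^C$ final squares. A final square contains no edge between $U$ and $\GG\setminus U$. Hence $U$ is a union of final squares.

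Let $B\subset U$ be one of them. If no member of $\mathcal{F}$ meets $3B$, then $3B\cap\GG\subset U$. Otherwise a pure square $Q'$, at least as large as $B$, meets $3B$. Then $B\subset3Q'$, and $B$ is a single site if $Q'$ is. In both cases $B$ has one color.
\end{proof}

\subsection{Step 4: Near Independence across a Cut}\label{sec:info}

We write $I$ for mutual information and $\KL$ for relative entropy. The next proof rotates two copies of the field by a slowly varying angle. This device comes from the relative entropy proofs of the Mermin--Wagner theorem \cite{FP}.

\begin{lemma}\label{lem:info}
Let $Q\subset\GG$ be dyadic. Let $S_0,S_1,S_2\subset\GG$ be disjoint, with $S_1\subset Q$ and $S_2\cap3Q=\emptyset$. Then $I(Y_{S_1};Y_{S_2}\mid Y_{S_0})\le C\log R$.
\end{lemma}

\begin{proof}
Let $Q$ have side $\ell$, and fix $z_0\in Q$. Frequencies now range over the torus $[-\pi,\pi]^2$ with normalized measure. The increments of $Y$ on $\mathbb{Z}^2$ have a spectral density $1/\nu$ proportional to $\sum_{m\in\mathbb{Z}^2}\phi_R(\omega+2\pi m)$. By B2 and B3, the sum over $m\ne0$ and its gradient are bounded. With $\nu_\ell=\nu+\ell^{-2-2H}$, it follows that
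\begin{equation}\label{eq:symbol}
\nu\ge c|\omega|^{2+2H},\qquad
\nu_\ell\asymp(\ell^{-1}+|\omega|)^{2+2H},\qquad
|\nabla\nu_\ell|\le C(\ell^{-1}+|\omega|)^{1+2H}.
\end{equation}
Let $Y^{\rm hi}$ be a stationary Gaussian field with spectral density $1/\nu_\ell$. Let $Y^{\rm lo}$ be an independent Gaussian field whose increments have spectral density $1/\nu-1/\nu_\ell$, with $Y^{\rm lo}(z_0)\sim N(0,\ell^{2H})$ independent of these increments. The increments of $Y^*=Y^{\rm hi}+Y^{\rm lo}$ have the same law as those of $Y$. We first prove the bound for $Y^*$, allowing any finite $S_0\subset\mathbb{Z}^2$.

Let $Z=Z^{\rm hi}+Z^{\rm lo}$ be the complex field whose real and imaginary parts are independent copies of $Y^*$. Let $\chi=e^{i\theta}$, where $\theta$ is a smooth bump at scale $\ell$, equal to $\pi/2$ on $Q$ and to zero outside $3Q$. Given the values of $\bar\chi Z$ on $S_0$, its real parts on $S_1$ and on $S_2$ come from different copies. They are therefore independent, and each has the same conditional covariance as for $Z$. A difference of means only increases the relative entropy of two Gaussian laws. So the chain rule gives
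\[
I(Y^*_{S_1};Y^*_{S_2}\mid Y^*_{S_0})\le\KL(Z\,\|\,\bar\chi Z)=\KL(\chi Z\,\|\,Z).
\]
Put $g=\chi-1$ and $\|u\|_*^2=\int|\hat u|^2\nu_\ell$. Conditioning on $Z^{\rm lo}$ and using convexity,
\begin{equation}\label{eq:split}
\KL(\chi Z\,\|\,Z)\le\KL(\chi Z^{\rm hi}\,\|\,Z^{\rm hi})+\tfrac12E\|gZ^{\rm lo}\|_*^2 .
\end{equation}

The covariance operator $\Sigma$ of $Y^{\rm hi}$ is bounded and has a bounded inverse. The operator $T=\Sigma^{-1/2}\chi\Sigma^{1/2}$ is a finite rank perturbation of the identity with $|\det T|=1$. So the first term in (\ref{eq:split}) equals $\operatorname{tr}(T^*T-\mathrm{Id})$. Since $2\operatorname{Re}g=-|g|^2$ and $\nu_\ell$ is even, this trace is
\[
\iint|\hat g(v)|^2\Big(\frac{\nu_\ell(\omega+v)}{\nu_\ell(\omega)}-1\Big)d\omega\,dv
=\frac12\iint|\hat g(v)|^2\frac{(\nu_\ell(\omega+v)-\nu_\ell(\omega))^2}{\nu_\ell(\omega+v)\nu_\ell(\omega)}\,d\omega\,dv .
\]
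Along the segment from $\omega$ to $\omega+v$, the quantity $\ell^{-1}+|\cdot|$ changes by a factor of at most $1+\ell|v|$. By (\ref{eq:symbol}), the last fraction is at most $C|v|^2(1+\ell|v|)^{10}(\ell^{-1}+|\omega|)^{-2}$. Also $|\hat g(v)|\le C\ell^2(1+\ell|v|)^{-10}$. Hence the first term is at most $C\log(2\ell)$.

For the second term, put $e_\omega(z)=e^{i\omega\cdot(z-z_0)}$. The smoothness of $g$ at scale $\ell$ gives $\|g\|_*^2\le C\ell^{-2H}$ and
\[
\|g(e_\omega-1)\|_*^2\le
\begin{cases}C\ell^{2-2H}|\omega|^2,&|\omega|\le1/\ell,\\ C\ell^2|\omega|^{2+2H},&|\omega|>1/\ell.\end{cases}
\]
By (\ref{eq:symbol}), $1/\nu-1/\nu_\ell\le C\min(|\omega|^{-2-2H},\ell^{-2-2H}|\omega|^{-4-4H})$. Therefore
\[
\tfrac12E\|gZ^{\rm lo}\|_*^2=\ell^{2H}\|g\|_*^2+\int\|g(e_\omega-1)\|_*^2\Big(\frac1\nu-\frac1{\nu_\ell}\Big)d\omega\le C .
\]
This proves the bound for $Y^*$.

Finally, couple $Y$ and $Y^*$ so that their increments agree and $Y(0)$ is independent of $Y^*$. For any variable $W$ and any conditioning $\mathcal{G}$,
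\[
I(Y_{S_1};Y_{S_2}\mid\mathcal{G})\le I(Y_{S_1};Y_{S_2}\mid\mathcal{G},W)+I(W;Y_{S_2}\mid\mathcal{G}).
\]
Apply this successively with $W=Y(0)$, $Y(z_0)$ and $Y^*(z_0)$. Each has variance at most $CR^{2H}$. Each is either already known, or has conditional variance at least $c$ given $Y_{S_2}$ and the earlier conditioning. This follows from Y2 for the first two, and from the independent term $Y^{\rm lo}(z_0)$ for the third. So each step costs at most $C\log R$. What remains is $I(Y^*_{S_1};Y^*_{S_2}\mid Y^*_{S_0\cup\{0,z_0\}})$, which we have bounded.
\end{proof}

\begin{proposition}\label{prop:indep}
There is $b\le\lambda^C$ such that, on $\mathcal{E}$ and outside an event of probability $e^{-\lambda}$, the pair $(x,\pi)=(M,\Pi)$ satisfies
\begin{equation}\label{eq:factor}
q_{U_1\cup U_2}(\pi)\le e^b\,q_{U_1}(\pi)\,q_{U_2}(\pi)
\end{equation}
for all disjoint $U_1,U_2\subset\GG$ in which $\pi$ is shielded.
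\end{proposition}

\begin{proof}
Fix $k\le K$ and disjoint $U_1,U_2\in\mathcal{U}$. Fix also a decomposition of $U_1$ into at most $n$ dyadic squares, in which some squares carry a mark in $\{1,\dots,k\}$ and every unmarked square satisfies $3Q\cap\GG\subset U_1$. Let $\mathcal{E}'\subset\mathcal{E}_k$ be the event that each observed site of a marked square has the mark as its color. Let $O$ be either $M_{U_2}$ or $(M_{U_2},\Pi_{U_2})$. Writing $[\,\cdot\,]$ for a density, put
\[
\iota=\frac{[\Pi_{U_1},M_{U_1},O]\,[M_{U_1}]}{[\Pi_{U_1},M_{U_1}]\,[M_{U_1},O]}
=\frac{[\Pi_{U_1}\mid M_{U_1},O]}{q_{U_1}(\Pi)} .
\]

Under $\QQ_k$, define a triple $(\tilde\Pi,\tilde M,\tilde O)$ from $Y_1,\dots,Y_k$ by the rule that gives $(\Pi_{U_1},M_{U_1},O)$ on $\mathcal{E}_k$, with one change. In a square marked $j$, we record the value and the index of the $j$th field, whether or not it is the largest. The two rules agree on $\mathcal{E}'$. By (\ref{eq:dom}), the law of the original triple on $\mathcal{E}'$ is at most $e^\lambda$ times the law of the new triple.

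Let $\tilde\iota$ be the ratio $\iota$ formed from the densities of the new triple. Let $y$ be the part of $\tilde M$ in the marked squares. Then
\[
\tilde\iota=\frac{[\tilde O\mid\tilde\Pi,\tilde M]}{[\tilde O\mid y]}\cdot\frac{[\tilde O\mid y]}{[\tilde O\mid\tilde M]} .
\]
The second factor has mean at most one. To treat the first, note that given $y$, the pair $(\tilde\Pi,\tilde M)$ is a function of the $k$ fields on the unmarked squares, and $\tilde O$ is a function of the $k$ fields on $U_2$. Let $\varrho_i$ be the canonical correlations of these two Gaussian vectors given $y$, and let $I_0$ be their conditional mutual information. By data processing for the $\chi^2$ divergence, the first factor has mean at most $\prod_i(1-\varrho_i^2)^{-1}=e^{2I_0}$.

The fields are independent given $y$. Apply the chain rule over the unmarked squares, and then Lemma \ref{lem:info} to each term, with the earlier squares included in $S_0$. This gives $I_0\le CKn\log R$. By Markov's inequality,
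\begin{equation}\label{eq:tail}
\QQ_k(\tilde\iota>e^{2I_0+2\tau})\le2e^{-\tau},\qquad\tau>0.
\end{equation}

To return to $P$, let $S$ be one of the four random elements appearing in $\iota$. Let $r$ be its density, and $\tilde r$ the density of its counterpart. Then
\[
P\big(r(S)<e^{-\tau}\tilde r(S)\big)\le e^{-\tau},\qquad
P\big(\mathcal{E}',\ r(S)>e^{\lambda+\tau}\tilde r(S)\big)\le e^\lambda\int_{\{\tilde r<e^{-\lambda-\tau}r\}}\tilde r\le e^{-\tau}.
\]
Combining these bounds with (\ref{eq:tail}) and the domination of the laws, we get
\[
P\big(\mathcal{E}',\ \log\iota>2I_0+4\lambda+6\tau\big)\le10e^{\lambda-\tau}.
\]
There are at most $e^{n\lambda}$ choices of $k$, $U_1$, $U_2$, $O$ and the marked decomposition. Take $\tau=(n+3)\lambda$ and a union bound. On $\mathcal{E}$, whenever $\Pi$ is shielded in $U_1$, one of the corresponding events $\mathcal{E}'$ occurs. So outside an event of probability $e^{-\lambda}$ we have $\iota\le e^{b/2}$ in all these cases, with $b\le\lambda^C$. Finally, for $U=U_1\cup U_2$,
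\[
q_U(\Pi)\le[\Pi_{U_1}\mid M_U]\,[\Pi_{U_2}\mid M_U,\Pi_{U_1}]\le e^bq_{U_1}(\Pi)q_{U_2}(\Pi),
\]
where the second factor is bounded by exchanging the roles of $U_1$ and $U_2$.
\end{proof}

\subsection{The Estimator}\label{sec:estimator}

Put $\eta=\varepsilon^2/100$. If $\|x\|_\infty>\lambda_0$, we return $V(x)=0$ and an arbitrary partition. Otherwise we first draw a random seed, which determines positive approximations $\hat p_U(\pi)$ of all the terms $p_U(\pi)$. Each of them can be computed in $(R/\varepsilon)^C$ operations. Put $\hat f_U=\sum_\pi\hat p_U(\pi)$ and $\hat q_U=\hat p_U/\hat f_U$; these two are used only in the analysis. Call the seed \emph{accurate} if $|\log(\hat p_U(\pi)/p_U(\pi))|\le\eta$ for all $U$ and $\pi$. In Section \ref{sec:app} we arrange that
\begin{equation}\label{eq:seed}
E\big[(1+\hat f_\GG/f)\,\one\{\text{the seed is not accurate}\}\big]\le\eta .
\end{equation}

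The algorithm does not know a good cut in advance, so it guesses one. It keeps a merged partition only if the guess was the canonical cut of that partition, which prevents double counting. This plays the role of a backward kernel in \cite{DDJ}. Let $N=\lceil4|\mathcal{U}|(K+1)^Ke^{b+1}/\eta\rceil$.

\bigskip
\noindent\textbf{Function} \textsc{Estimate}$(j,U)$\textbf{: returns a weight and a partition}
\begin{enumerate}
\item[Step 1:] If $j=0$, return the trivial partition with weight $\hat p_U$ when $|U|\le1$, and weight zero otherwise.
\item[Step 2:] If $j\ge1$, perform $N$ independent trials. Trial $i$ produces $(W_i,\pi_i)$ as follows.
\begin{enumerate}
\item Draw $U_1$ uniformly from $\mathcal{U}$. If $U_1\not\subset U$, end the trial with weight zero. Otherwise put $U_2=U\setminus U_1$.
\item Independently draw $(W',\pi')$ from \textsc{Estimate}$(j-1,U_1)$ and $(W'',\pi'')$ from \textsc{Estimate}$(j-1,U_2)$. If $W'W''=0$, end the trial with weight zero.
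\item Draw $\pi_i$ uniformly among the $\gamma\le(K+1)^K$ partitions of the observed sites of $U$ that restrict to $\pi'$ and $\pi''$.
\item If $\pi_i\in\mathcal{A}_j(U)$ and $U_1$ is the canonical cut of $(j,U,\pi_i)$, set
\[
W_i=|\mathcal{U}|\,\gamma\,W'W''\,\frac{\hat p_U(\pi_i)}{\hat p_{U_1}(\pi')\,\hat p_{U_2}(\pi'')} .
\]
Otherwise set $W_i=0$.
\end{enumerate}
\item[Step 3:] Return the weight $N^{-1}\sum_iW_i$ and one of the $\pi_i$, selected with probability proportional to $W_i$.
\end{enumerate}
A zero weight is accompanied by an arbitrary partition. Our estimator is
\[
(V(x),\widehat\Pi(x))=\textsc{Estimate}(h,\GG).
\]

\section{Main Result}\label{sec:main}

We count arithmetic operations, comparisons, evaluations of elementary functions and uniform random variables. The covariance matrix of $(X(t_1),\dots,X(t_d))$ is part of the input.

\begin{theorem}\label{thm:main}
Assume B1--B3. There is a constant $C$, depending only on $C_0$, with the following property. Let $R\ge2$ be a power of two, let $t_1,\dots,t_d$ be any distinct points of $R^{-1}\{1,\dots,R\}^2$, and let $\varepsilon\in(0,1/2)$. For every $x\in\mathbb{R}^d$, the pair $(V(x),\widehat\Pi(x))$ is generated in at most
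\[
\exp\big((\log(R/\varepsilon))^C\big)
\]
operations, and it satisfies $V(x)\ge0$ and $EV(x)\le(1+\varepsilon)f(x)$. Moreover,
\begin{equation}\label{eq:L1}
\int_{\mathbb{R}^d}E|V(x)-f(x)|\,dx\le\varepsilon
\end{equation}
and
\begin{equation}\label{eq:TV}
\int_{\mathbb{R}^d}\sum_\pi\big|P(\widehat\Pi(x)=\pi)-P(\Pi=\pi\mid M=x)\big|\,f(x)\,dx\le\varepsilon .
\end{equation}
\end{theorem}

By Markov's inequality, $V(M)$ is within a factor $1\pm\sqrt\varepsilon$ of $f(M)$ with probability at least $1-\sqrt\varepsilon$. No regularity of the design is required. If the coordinates are recorded with $O(\log d)$ binary digits and $\varepsilon=d^{-O(1)}$, the cost is $\exp((\log d)^{O(1)})$. The bound (\ref{eq:TV}) covers the combinatorial step of the conditional simulation procedure in \cite[Theorem 1]{DER}.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Cost.} There are at most $(2N)^{h+1}$ calls and trials. By Section \ref{sec:app}, each needs at most $\exp(\lambda^C)$ operations apart from its recursive calls. Since $h$ and $\log N$ are at most $\lambda^C$, the bound on the cost follows.

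\emph{First moment.} Fix $x$ with $\|x\|_\infty\le\lambda_0$, and condition on the seed. Let $(W,\sigma)$ be the output of \textsc{Estimate}$(j,U)$. We claim that
\begin{equation}\label{eq:first}
E[W\one\{\sigma=\pi\}]=\hat p_U(\pi)\one\{\pi\in\mathcal{A}_j(U)\}.
\end{equation}
This is clear for $j=0$. For $j\ge1$, the left side equals $E[W_1\one\{\pi_1=\pi\}]$ by Step 3 of the function. Only the canonical cut contributes. The factors $|\mathcal{U}|$ and $\gamma$ cancel the two uniform choices, and the induction hypothesis cancels the denominator. This proves (\ref{eq:first}).

In particular, the conditional mean of $V(x)$ is at most $\hat f_\GG$. With (\ref{eq:seed}), this gives $EV(x)\le(e^\eta+\eta)f(x)\le(1+\varepsilon)f(x)$. It also shows that inaccurate seeds contribute at most $\eta f(x)$ to $E|V(x)-f(x)|$. From now on the seed is accurate.

\emph{Second moment.} Call $\pi$ \emph{regular at $x$} if $\pi\in\mathcal{A}_h(\GG)$ and (\ref{eq:factor}) holds for all disjoint $U_1,U_2$ in which $\pi$ is shielded. Fix a regular $\pi$, and follow its canonical cuts down from $(h,\GG)$. At each node $(j,U)$ put
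\[
r_j(U)=\frac{E[W^2\one\{\sigma=\pi|_U\}]}{\hat p_U(\pi)\,\hat f_U} .
\]
Then $r_0=1$. For $j\ge1$, Step 3 and the independence of the trials give
\[
E[W^2\one\{\sigma=\pi|_U\}]=\frac1{N^2}\sum_{i,i'}E[W_{i'}W_i\one\{\pi_i=\pi|_U\}]
\le\hat f_U\hat p_U(\pi)+\frac1NE[W_1^2\one\{\pi_1=\pi|_U\}].
\]
The two recursive calls in a trial are independent. Hence
\[
r_j(U)\le1+\frac{|\mathcal{U}|(K+1)^K}{N}\cdot\frac{\hat q_U(\pi)}{\hat q_{U_1}(\pi)\hat q_{U_2}(\pi)}\;r_{j-1}(U_1)\,r_{j-1}(U_2).
\]
The partition $\pi$ is shielded in $U_1$ and in $U_2$, so the ratio of the $\hat q$'s is at most $e^{b+6\eta}\le e^{b+1}$. By the choice of $N$ and induction, $r_j(U)\le1+\eta$ at every node.

\emph{Conclusion.} Let $\rho(x)$ and $\hat\rho$ be the masses that $q_\GG$ and $\hat q_\GG$ give to the partitions that are not regular at $x$. Then $\hat\rho\le2\rho(x)$. Put $Z=V(x)\one\{\widehat\Pi(x)\text{ is regular}\}/\hat f_\GG$. Summing the two moment bounds over regular partitions gives
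\[
EZ=1-\hat\rho,\qquad EZ^2\le(1+\eta)(1-\hat\rho).
\]
Therefore $E(Z-1)^2\le\eta+\hat\rho$. By (\ref{eq:first}), the nonnegative variable $V(x)/\hat f_\GG-Z$ has mean at most $\hat\rho$. Thus
\[
E\big|V(x)/\hat f_\GG-1\big|\le\Delta(x):=\sqrt{\eta+2\rho(x)}+2\rho(x).
\]
It follows that $E|V(x)-f(x)|\le2(\Delta(x)+\eta)f(x)$. Using (\ref{eq:first}) once more,
\[
\sum_\pi\big|P(\widehat\Pi(x)=\pi)-q_\GG(\pi)\big|
\le E\big|V(x)/\hat f_\GG-1\big|+\hat\rho+(e^{2\eta}-1)\le2\Delta(x)+3\eta .
\]
By Lemma \ref{lem:finite} and Propositions \ref{prop:tree} and \ref{prop:indep},
\[
E\rho(M)\le CR^2e^{-\lambda_0}+(K+1)e^{-\lambda}\le\eta .
\]
Jensen's inequality gives $E\Delta(M)\le\sqrt{3\eta}+2\eta$. The margins of $M$ are Gumbel with bounded location parameters, so $P(\|M\|_\infty>\lambda_0)\le CR^2e^{-\lambda_0}\le\eta$. Adding the contributions of this event and of inaccurate seeds, the left sides of (\ref{eq:L1}) and (\ref{eq:TV}) are both at most $2\sqrt{3\eta}+11\eta\le\varepsilon$. \qed

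\section{Examples and Likelihood Inference}\label{sec:ex}

The power variogram $\Var(X(t)-X(s))=\sigma^2\|t-s\|_2^\alpha$, with $0<\alpha<2$, has $\phi(\omega)$ proportional to $\|\omega\|_2^{-2-\alpha}$. It satisfies B1--B3 with $H=\alpha/2$, also after an invertible linear change of coordinates. This covers geometric anisotropy, any fixed bounded window, and grids whose size is not a power of two. Taking $\alpha=1$ and locations on a line gives the Brownian example of \cite{BL}.

Mat\'ern fields of smoothness $H<1$ have $\phi(\omega)$ proportional to $(a^2+\|\omega\|_2^2)^{-1-H}$ and are covered too. Here $X$ is replaced by $X-X(0)$, which changes the law of $M$ only by a translation \cite[Theorem 2]{KSH}.

Inference requires the likelihood at parameter values other than the true one. The integrated form of (\ref{eq:L1}) provides this.

\begin{corollary}
Let $(f_\theta)_{\theta\in\Theta}$ be a finite family of densities as in Theorem \ref{thm:main}, with the same locations and the same $C_0$, and with arbitrary functions $\mu$. Let $M^{(1)},\dots,M^{(m)}$ be independent with density $f_{\theta_0}$, where $\theta_0\in\Theta$. Put $\mathcal{L}_\theta=\prod_if_\theta(M^{(i)})$ and $\widehat{\mathcal{L}}_\theta=\prod_iV_\theta(M^{(i)})$, using independent runs with $\varepsilon=\delta^2/(2m|\Theta|)$, where $\delta\in(0,1)$. Then, with probability at least $1-\delta$,
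\[
\sum_{\theta\in\Theta}|\widehat{\mathcal{L}}_\theta-\mathcal{L}_\theta|\le\delta\max_{\theta\in\Theta}\mathcal{L}_\theta .
\]
\end{corollary}

\begin{proof}
We have $|\prod V_\theta-\prod f_\theta|\le\prod(f_\theta+|V_\theta-f_\theta|)-\prod f_\theta$. Integrating and using (\ref{eq:L1}),
\[
E\Big[\sum_\theta|\widehat{\mathcal{L}}_\theta-\mathcal{L}_\theta|\big/\mathcal{L}_{\theta_0}\Big]\le|\Theta|\big((1+\varepsilon)^m-1\big)\le\delta^2 .
\]
Markov's inequality completes the proof.
\end{proof}

On this event, a maximizer of $\widehat{\mathcal{L}}$ attains at least $1-2\delta$ times the maximum of the full likelihood over $\Theta$. The posterior under the uniform prior is also obtained within total variation distance $\delta$. If $R$, $m$, $|\Theta|$ and $1/\delta$ are polynomial in $d$, the total cost is quasi-polynomial in $d$.

\section{Appendix: Implementation Details}\label{sec:app}

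\subsection{Evaluating a Single Term}

Fix a nonempty set $S$ of observed sites, and let $\Sigma$ be the covariance matrix of $X$ on $S$. We have $\|\Sigma\|\le R^C$. By Y2 the diagonal entries of $\Sigma^{-1}$ are at most $CR^{2H}$, so also $\|\Sigma^{-1}\|\le R^C$. Writing $\varphi_\Sigma$ for the centered Gaussian density, the storms restricted to $S$ have intensity
\[
\Lambda_S(y)=\int e^{-a}\varphi_\Sigma(y-a\one)\,da .
\]
This is an explicit exponential of a quadratic function. The weights in (\ref{eq:p}) for the set $S$ are \cite{DER}
\[
w_J(x)=\int_{\{y<x_{S\setminus J}\}}\Lambda_S(x_J,y)\,dy=\Lambda_J(x_J)\,P(G_J<x_{S\setminus J}),
\]
where $G_J$ is the Gaussian vector with density $\Lambda_S(x_J,\cdot)/\Lambda_J(x_J)$. The form of the exponential factor in (\ref{eq:p}) follows from homogeneity. Indeed, $-\log P(M_S\le x+a\one)$ is proportional to $e^{-a}$, and its derivative at $a=0$ is $-\sum_iw_{\{i\}}(x)$.

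Let $\|x\|_\infty\le\lambda_0$. Then the mean, covariance and inverse covariance of $G_J$ have norms at most $(R/\varepsilon)^C$. So the orthant probability is at least $\exp(-(R/\varepsilon)^C)$. Up to a negligible relative error, it is the integral of a log-concave function over a cube whose side is at most $(R/\varepsilon)^C$. The logarithm of the integrand has Lipschitz constant at most $(R/\varepsilon)^C$ on that cube.

We use the following result \cite{AK,LV}. The integral of a log-concave function over a cube can be estimated with relative error $\delta$ and failure probability $e^{-\tau}$ in time polynomial in the dimension, the side of the cube, the Lipschitz constant of the logarithm, $1/\delta$ and $\tau$. We clip each estimate to the interval $[\exp(-(R/\varepsilon)^C),1]$, which contains the true value, and substitute it in (\ref{eq:p}). This defines $\hat p_U(\pi)$.

We have $\sum_i\Lambda_{\{i\}}(x_i)\le Cde^{\lambda_0}\le(R/\varepsilon)^C$. So a relative error $\delta=(\varepsilon/R)^C$ in all the orthant probabilities gives $|\log(\hat p_U/p_U)|\le\eta$. In all cases, clipping gives $|\log(\hat p_U/p_U)|\le\tau_0$ for some $\tau_0\le(R/\varepsilon)^C$.

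The seed is a single string of random numbers, used for each of the at most $4^d$ pairs $(S,J)$. With $\tau=\tau_0+\log(2\cdot4^d/\eta)$, a union bound shows that the left side of (\ref{eq:seed}) is at most $2e^{\tau_0}4^de^{-\tau}=\eta$. Since $d\le R^2$, each evaluation of $\hat p_U(\pi)$ costs at most $(R/\varepsilon)^C$ operations.

\subsection{Finding the Canonical Cut}

To decide whether $\pi$ is shielded in a set, enumerate the at most $(2R^2)^n$ families of at most $n$ dyadic squares. To decide whether $\pi\in\mathcal{A}_j(U)$, fill in a table indexed by $j'\le j$ and by the subsets $U'\subset U$ in $\mathcal{U}$, in increasing order of $j'$. The entry records whether the restriction of $\pi$ belongs to $\mathcal{A}_{j'}(U')$, and it is found by trying the at most $|\mathcal{U}|$ splits. The same table gives the canonical cut.

The partitions in Step 2(c) correspond to the partial matchings between the blocks of $\pi'$ and those of $\pi''$, and they can be listed. All these computations take at most $\exp(\lambda^C)$ operations.

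\end{document}
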